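# Optimal Lovász Certificates from Approximately Orthogonal Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonal representation of a graph, together with a handle vector, bounds the Lovász number $\vartheta(\overline G)$. Learned representations are only approximately orthogonal. Le, Zhao and Weber showed that edge overlaps at most $\varepsilon$ and handle correlations at least $k^{-1/2}$ still certify $\vartheta(\overline G)\le k(1+\Delta\varepsilon)$, where $\Delta$ is the maximum degree. We determine how much these data can certify by reducing the question to an extremal problem for power series with nonnegative coefficients. For vanishing error, the optimal certificate is a staircase. It tends to $k$ when $\varepsilon\ll\Delta^{-1/2}$, to $k^2$ when $\Delta^{-1/2}\ll\varepsilon\ll\Delta^{-1/4}$, and so on, and the $m$-th step equals $k^m$ exactly when $m\le k-1$. For fixed $0<\varepsilon<1/k$, it is $\Delta^{\omega/2}$ up to logarithmic factors, where $\omega$ is the harmonic measure of an explicit slit in the unit disc. As a special case, the largest value of $\vartheta(\overline G)$ over vector $\kappa$-colorable graphs of maximum degree $\Delta$ is $\Delta^{\arcsin(1-2/\kappa)/\pi}$, up to logarithmic factors.

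## 1 Introduction

Orthogonal representations are a classical geometric relaxation of graph coloring. Suppose the vertices of $G$ receive unit vectors, adjacent vertices receive orthogonal vectors, and some unit *handle* has correlation at least $k^{-1/2}$ with all of them. Then $\vartheta(\overline G)\le k$ [2]. A proper $k$-coloring gives such a representation, with one coordinate axis per color.

Le, Zhao and Weber [1] train graph neural networks with a contrastive loss whose minimizers have this geometry. Training does not produce exact orthogonality, so they prove a robust form of the bound [1, Lemma 2]. If adjacent vectors have inner product at most $\varepsilon$ in absolute value, then

$$\vartheta(\overline G)\le k\,(1+\Delta\varepsilon). \tag{1}$$

This is close to $k$ only when $\varepsilon\ll 1/\Delta$. For an encoder of fixed accuracy, it grows linearly in $\Delta$, as the trivial bound $\Delta+1$ does. The proof repairs each edge separately, so one might hope that the dependence on the degree can be removed. We show that it cannot, and we find its true form.

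### 1.1 Contribution of this paper

Let $\Theta(k,\varepsilon,\Delta)$ be the supremum of $\vartheta(\overline G)$ over all graphs satisfying the hypotheses of (1). It is the smallest valid right-hand side for (1).

> Given only the handle correlation, the edgewise error and the maximum degree, what is the best bound on $\vartheta(\overline G)$ that an embedding certifies?

We answer in three parts.

1. **A one-variable characterization.** Every power series with nonnegative coefficients gives a certificate (Theorem 1). A construction on the Boolean cube shows that these certificates are optimal, up to a rescaling of $\Delta$ and an arbitrarily small relative loss (Theorem 2).
2. **Vanishing error.** The accuracy needed to certify $k+o(1)$ is on the scale $\Delta^{-1/2}$. Beyond it, $\Theta$ jumps at each scale $\varepsilon=\Delta^{-1/(2m)}$, and we identify its limit between consecutive scales (Theorem 3).
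3. **Fixed error.** For every $k\ge2$ and $0<\varepsilon<1/k$, we find the exact exponent of $\Delta$ in $\Theta$ (Theorem 4). It lies strictly between $0$ and $1/2$. This also gives the exact degree exponent of the gap between the vector chromatic number and $\vartheta$ (Corollary 2).

### 1.2 Related works

To our knowledge, (1) is the only earlier bound stated for this problem, and it came without a lower bound.

The closest other work compares $\vartheta(\overline G)$ with the vector chromatic number $\chi_v(G)$ [3], which is Schrijver's variant of the theta function [5]. Balla, Janzer and Sudakov [6] asked how far apart the two can be. Separations on Hamming graphs go back to Best (see [5]) and Samorodnitsky [9]. Our contribution to this question is the exact exponent in $\Delta$ for every value of $\chi_v$. For the chromatic number in place of $\vartheta$, the corresponding exponent is $1-2/\chi_v$, by Karger, Motwani and Sudan [3] and Feige, Langberg and Schechtman [4].

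Several of our tools come from earlier work. Cauchy–Schwarz is used in [6, Lemma 3.3] to gain a square root of the degree. Squaring the entries of a positive semidefinite matrix to bring in $\chi_v$ appears in Balla [7], where it gives $\vartheta(\overline G)^2\le n\chi_v(G)$, and in Coutinho, Spier and Zhang [8]. Entrywise power series go back to Schoenberg [10], and taking powers to shrink small entries is standard [11]. Damase and Pascoe [12] study positive definite functions on a sphere of fixed dimension that vanish on a prescribed set. Our lower bound follows [4] in sparsifying a dense geometric graph, but uses signed weights and the sparsifiers of [13].

On the analytic side, complex interpolation inequalities have been used to solve related linear programs in statistics [14]. De Angelis [15] and Bergweiler and Eremenko [16] showed that $|p(z)|\le p(|z|)$ is, asymptotically, the only restriction that positive coefficients place on a real polynomial. Lemma 3 is a quantitative instance of their principle, proved by the saddle-point method for a classical family of Chebyshev–Zolotarev type.

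## 2 Setup

Graphs are finite and simple. We write $\circ$ for the entrywise product, $\mathbb D$ for the open unit disc, and $\|p\|_T=\sup_{t\in T}|p(t)|$.

**The Lovász number.** We use the formula ([2]; see also [6, Lemma 3.2])

$$\vartheta(\overline G)=\max\{\lambda_{\max}(B):\ B\succeq0,\ B_{ii}=1,\ B_{ij}=0\text{ for distinct nonadjacent }i,j\}. \tag{2}$$

Adjacency here refers to $G$.

**Approximate embeddings.** Let $k\ge2$ be real and let $\varepsilon>0$. A *$(k,\varepsilon)$-embedding* of $G=([n],E)$ consists of unit vectors $v_1,\dots,v_n,h$ in some Euclidean space such that

$$|\langle v_i,v_j\rangle|\le\varepsilon\quad(ij\in E),\qquad |\langle h,v_i\rangle|\ge k^{-1/2}\quad(i\in[n]).$$

For an integer $\Delta\ge1$, let $\Theta(k,\varepsilon,\Delta)$ be the supremum of $\vartheta(\overline G)$ over graphs of maximum degree at most $\Delta$ that have such an embedding.

**The slit.** For $\varepsilon<1/k$, put

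$$a=\frac{1-k\varepsilon}{k-1},\qquad b=\min\Big\{1,\frac{1+k\varepsilon}{k-1}\Big\},\qquad I=[-b,-a].$$

Then $0<a<b\le1$. Projecting away the handle turns the hypotheses into a single condition.

**Proposition 1.** *If $\varepsilon<1/k$, then $G$ has a $(k,\varepsilon)$-embedding if and only if there are unit vectors $x_i$ with $\langle x_i,x_j\rangle\in I$ for all $ij\in E$. If $\varepsilon\ge1/k$, then every graph has a $(k,\varepsilon)$-embedding, and $\Theta(k,\varepsilon,\Delta)=\Delta+1$.*

From now on we assume $0<\varepsilon<1/k$.

**The extremal problem.** Let $\mathcal P$ be the set of power series $p(z)=\sum_{j\ge0}c_jz^j$ with $c_0=1$, all $c_j\ge0$, and $p(1)<\infty$. For nonempty $T\subseteq[-1,0)$ and $M>0$, define

$$\Phi_T(M)=\inf_{p\in\mathcal P}\big(p(1)+M\|p\|_T\big).$$

This is nondecreasing in $M$, and $\Phi_T(\lambda M)\le\lambda\Phi_T(M)$ for $\lambda\ge1$.

## 3 Power series certificates and their optimality

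We first show that the optimization over all graphs reduces to $\Phi_I$. The proofs are in Appendix B.

**Theorem 1.** *Suppose $G$ has a $(k,\varepsilon)$-embedding and maximum degree at most $\Delta$. Then for every $p\in\mathcal P$,*

$$\vartheta(\overline G)\le p(1)+\sqrt{\Delta/a}\;\|p\|_I .$$

*In particular, for every integer $m\ge1$,*

$$\vartheta(\overline G)\le k^m\big(1+\varepsilon^m\sqrt{\Delta/a}\,\big). \tag{3}$$

*In both bounds, $\Delta$ may be replaced by the largest adjacency eigenvalue of $G$.*

The case $m=1$ of (3) already improves (1) whenever $\Delta>1/a$. For small $\varepsilon$, this threshold is about $k-1$. The next theorem shows that no other method can do much better than Theorem 1.

**Theorem 2.** *Let $M\ge1$ and $0<\eta<1$. If $\Delta\ge202M^2/\eta^3$, then*

$$\Theta(k,\varepsilon,\Delta)\ge\frac{1-\eta}{1+2\eta}\,\Phi_I(M).$$

The dual of the problem defining $\Phi_I(M)$ asks for a signed measure on $I$ of total variation at most $M$. We use this measure to mix noise operators on the Boolean cube, which gives a nearly feasible matrix for (2). Its absolute row sums are at most $M$, so it can be sparsified to degree $O_\eta(M^2)$.

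**Corollary 1.** *For all $k\ge2$, $0<\varepsilon<1/k$ and $\Delta\ge1$,*

$$\tfrac1{164}\,\Phi_I(\sqrt\Delta)\le\Theta(k,\varepsilon,\Delta)\le a^{-1/2}\,\Phi_I(\sqrt\Delta).$$

## 4 Vanishing error and a staircase of certificates

As $\varepsilon\to0$, the slit shrinks to the point $-1/(k-1)$. A good power series must then nearly vanish there, to an order set by the relative sizes of $\varepsilon$ and $\Delta$. For $k>2$, define

$$L_m(k)=\inf\{p(1):\ p\in\mathcal P\text{ has a zero of order at least }m\text{ at }-1/(k-1)\}.$$

The following theorem is proved in Appendix C.

**Theorem 3.** *Fix $k>2$ and an integer $m\ge1$. Let $\Delta\to\infty$, and let $\varepsilon=\varepsilon(\Delta)>0$ satisfy $\varepsilon^m\sqrt\Delta\to0$ and $\varepsilon^{m-1}\sqrt\Delta\to\infty$. Then*

$$\Theta(k,\varepsilon,\Delta)\to L_m(k).$$

*Moreover, $(k-1)^m\le L_m(k)\le k^m$, and $L_m(k)=k^m$ if and only if $m\le k-1$.*

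For $k\ge4$, the first steps are as follows.

| Edgewise error | Limit of the bound (1) | Limit of the optimal certificate |
|---|---|---|
| $\varepsilon\ll\Delta^{-1}$ | $k$ | $k$ |
| $\Delta^{-1}\ll\varepsilon\ll\Delta^{-1/2}$ | $\infty$ | $k$ |
| $\Delta^{-1/2}\ll\varepsilon\ll\Delta^{-1/4}$ | $\infty$ | $k^2$ |
| $\Delta^{-1/4}\ll\varepsilon\ll\Delta^{-1/6}$ | $\infty$ | $k^3$ |

Thus, in the worst case, improving an encoder's accuracy within one step does not change the limiting certificate. Crossing one of the first boundaries changes it by a factor of $k$.

## 5 Fixed error and harmonic measure

When $\varepsilon$ is fixed, the power series must be small on a whole interval, and the problem becomes one of potential theory. Put $R(t)=(t+a)(t+b)(1+at)(1+bt)$ and

$$\omega=\omega(a,b)=\int_0^1\frac{dt}{\sqrt{R(t)}}\bigg/\int_{-a}^1\frac{dt}{\sqrt{R(t)}}\ \in(0,1). \tag{4}$$

By Lemma 2 below, $\omega$ is the harmonic measure of $I$ in $\mathbb D\setminus I$, seen from the origin. Equivalently, it is the probability that planar Brownian motion started at $0$ hits $I$ before the unit circle. The proofs for this section are in Appendix D.

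**Theorem 4.** *Fix $k\ge2$ and $0<\varepsilon<1/k$. There is $C=C(k,\varepsilon)$ such that for all $\Delta\ge3$,*

$$\tfrac1{164}\,\Delta^{\omega/2}\le\Theta(k,\varepsilon,\Delta)\le C\,\Delta^{\omega/2}(\log\Delta)^C .$$

*For each $\gamma<\omega/2$ and all large $\Delta$, the bound $\Theta\ge\Delta^\gamma$ is witnessed by a graph with $\Delta^{O(1)}$ vertices and an embedding of dimension $O(\log\Delta)$.*

In particular, no fixed positive accuracy gives a certificate independent of the degree. As $\varepsilon\uparrow1/k$, we have $a\to0$ while $b$ stays bounded away from $0$, so $\omega\to1$. The exponent therefore tends to $1/2$, and by Proposition 1 it jumps to $1$ at $\varepsilon=1/k$.

A graph is *vector $\kappa$-colorable* if its vertices can be given unit vectors with $\langle x_i,x_j\rangle\le-1/(\kappa-1)$ on every edge. This is the case $b=1$, in which (4) is elementary.

**Corollary 2.** *Fix $\kappa>2$ and let $\gamma_\kappa=\frac1\pi\arcsin(1-\frac2\kappa)$. For $\Delta\ge3$, the supremum of $\vartheta(\overline G)$ over vector $\kappa$-colorable graphs of maximum degree at most $\Delta$ lies between $\Delta^{\gamma_\kappa}/164$ and $C\Delta^{\gamma_\kappa}(\log\Delta)^C$, where $C=C(\kappa)$.*

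For vector $3$-colorable graphs, the exponent of $\vartheta$ is $0.108\ldots$, while that of the chromatic number is $1/3$ [3, 4].

## 6 Discussion and Conclusion

What an approximately orthogonal embedding certifies about $\vartheta$ is governed by one extremal problem, in which the degree enters as $\sqrt\Delta$. Solving that problem gives exact limits for vanishing error and the exact exponent for fixed error. The bound (3) uses the same three numbers as (1), so it applies directly to the embeddings of [1].

**Limitations and future work.** We do not determine the power of the logarithm in Theorem 4. In the critical windows $\varepsilon\asymp\Delta^{-1/(2m)}$, we determine $\Theta$ only up to a constant factor.

The dimension of our examples grows with $\Delta$. A certificate that also uses a fixed embedding dimension, or closeness to color prototypes, can be stronger. Finding the optimal joint dependence on dimension and degree is a natural next problem.

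## Appendix A: Short preliminaries

Besides (2) and the Schur product theorem, we use the following results.

**Sparsification** [13, Theorem 3.1]. Let $Q=\sum_e w_ew_e^\top$ be a finite sum with $w_e\in\mathbb R^n$, and let $D>1$ be an integer. There are weights $s_e\ge0$, at most $Dn$ of them nonzero, such that $Q'=\sum_es_ew_ew_e^\top$ satisfies

$$Q\preceq Q'\preceq\Big(\frac{\sqrt D+1}{\sqrt D-1}\Big)^2Q.$$

The cited statement has $Q=\mathrm{Id}$, and the general case follows by a change of basis on the range of $Q$. For $D\ge100$, the factor on the right is at most $1+5/\sqrt D$.

**Minimax** [17]. Let $X$ and $Y$ be nonempty convex sets in finite-dimensional spaces, with $Y$ compact. If $f$ is affine in each variable, then $\inf_X\max_Yf=\max_Y\inf_Xf$.

**Extended maximum principle** [18, Section 3.6]. Let $v$ be subharmonic and bounded above on a bounded plane domain. If $\limsup v\le0$ at all but finitely many boundary points, then $v\le0$.

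We also need a compactness property of $\mathcal P$.

**Lemma 1.** *Let $p_n\in\mathcal P$ with $p_n(1)$ bounded. Along a subsequence, $p_n$ converges to some $p\in\mathcal P$, locally uniformly in $\mathbb D$ together with all derivatives, and $p(1)\le\liminf p_n(1)$.*

*Proof.* The coefficients are uniformly bounded. Pass to a subsequence along which each coefficient converges. This gives locally uniform convergence in $\mathbb D$, and Fatou's lemma gives the inequality. ∎

## Appendix B: Proofs for the power series certificates

*Proof of Proposition 1.* Take a $(k,\varepsilon)$-embedding, and flip signs so that $\langle h,v_i\rangle\ge k^{-1/2}$. Let $\lambda_i=k^{-1/2}/\langle h,v_i\rangle\in(0,1]$. Set $v_i'=\lambda_iv_i+(1-\lambda_i^2)^{1/2}e_i$, where the $e_i$ are orthonormal vectors in new coordinates. These are unit vectors with $\langle h,v_i'\rangle=k^{-1/2}$, and $|\langle v_i',v_j'\rangle|\le\varepsilon$ on edges. Hence

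$$v_i'=k^{-1/2}h+(1-1/k)^{1/2}x_i$$

for unit vectors $x_i\perp h$, and

$$\langle v_i',v_j'\rangle=\frac{1+(k-1)\langle x_i,x_j\rangle}{k}.$$

For $\varepsilon<1/k$, the right side lies in $[-\varepsilon,\varepsilon]$ exactly when $\langle x_i,x_j\rangle\in I$. Conversely, given the $x_i$, the same formula defines a $(k,\varepsilon)$-embedding in one more dimension.

For $\varepsilon\ge1/k$, orthonormal $x_i$ work for every graph. Finally, $\vartheta(\overline G)\le\chi(G)\le\Delta+1$, with equality for $K_{\Delta+1}$. ∎

*Proof of Theorem 1.* Let $X$ be the Gram matrix of the vectors $x_i$ from Proposition 1. Let $B$ be optimal in (2), with unit top eigenvector $y$. After conjugating $B$ by a diagonal sign matrix, we may assume $y\ge0$. Write $\sum'$ for a sum over ordered adjacent pairs.

Since $B\circ B\circ X\succeq0$ and $X_{ij}\le-a$ on edges,

$$0\le y^\top(B\circ B\circ X)y\le1-a\sum\nolimits'y_iy_jB_{ij}^2 .$$

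The sum $\sum'y_iy_j$ is at most the largest adjacency eigenvalue, which is at most $\Delta$. By Cauchy–Schwarz,

$$\sum\nolimits'y_iy_j|B_{ij}|\le\sqrt{\Delta/a}.$$

Let $p[X]$ be the matrix with entries $p(X_{ij})$. Then $p[X]-\mathbf 1\mathbf 1^\top=\sum_{j\ge1}c_jX^{\circ j}\succeq0$, so $B\circ p[X]\succeq B$. Therefore

$$\vartheta(\overline G)=y^\top By\le p(1)+\sum\nolimits'y_iy_jB_{ij}\,p(X_{ij})\le p(1)+\sqrt{\Delta/a}\,\|p\|_I .$$

For (3), take $p(z)=(1+(k-1)z)^m$. It has $p(1)=k^m$ and $\|p\|_I\le(k\varepsilon)^m$. ∎

*Proof of Theorem 2.*

**Step 1: finite subsets suffice.** Let $T_1\subseteq T_2\subseteq\cdots$ be finite subsets of $(-b,-a)$ whose union is dense in $I$. Choose $p_n\in\mathcal P$ with

$$p_n(1)+M\|p_n\|_{T_n}\le\Phi_{T_n}(M)+1/n\le M+2.$$

Let $p$ be a limit given by Lemma 1. For each $t\in\bigcup_nT_n$, we get $p(1)+M|p(t)|\le\sup_n\Phi_{T_n}(M)$. Since $p$ is continuous on $[-1,1]$, it follows that $\Phi_I(M)\le\sup_n\Phi_{T_n}(M)$.

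It is therefore enough to fix a finite set $T\subset(-b,-a)$ and prove the theorem with $\lambda:=\Phi_T(M)$ in place of $\Phi_I(M)$.

**Step 2: duality.** We have $M\|p\|_T=\max\sum_t\mu_tp(t)$, where the maximum is over $\mu\in\mathbb R^T$ with $\|\mu\|_1\le M$. Apply the minimax theorem to this ball and to the image of $\mathcal P$ under $p\mapsto(p(1),p|_T)$. We obtain $\mu$ with $\|\mu\|_1\le M$ and

$$\lambda=\inf_{p\in\mathcal P}\Big[1+\sum_t\mu_t+\sum_{j\ge1}c_j\Big(1+\sum_t\mu_tt^j\Big)\Big].$$

The infimum is finite, and each $c_j$ can be arbitrarily large. Hence

$$1+\sum_t\mu_tt^j\ge0\quad(j\ge1),\qquad1+\sum_t\mu_t=\lambda. \tag{5}$$

**Step 3: a dense example.** Let $\delta>0$ be the distance from $T$ to $\{-a,-b\}$. Put $d=\lceil2\delta^{-2}\log(2M/\eta)\rceil$ and $n=2^d$. For $x,y\in\{\pm1\}^d$, define

$$K_t(x,y)=\prod_{l=1}^d\frac{1+tx_ly_l}{2}.$$

This matrix is symmetric and stochastic. The characters $\prod_{l\in J}x_l$ form an orthogonal eigenbasis, with eigenvalues $t^{|J|}$. By (5),

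$$B_0:=\mathrm{Id}+\sum_t\mu_tK_t\succeq\frac\lambda n\mathbf 1\mathbf 1^\top .$$

Obtain $W$ from $\sum_t\mu_tK_t$ by setting to zero all entries with $\langle x,y\rangle/d\notin I$. These include the diagonal entries.

Under $K_t(x,\cdot)$, the quantity $\langle x,y\rangle$ is a sum of $d$ independent signs of mean $t$. By Hoeffding's inequality, the deleted entries in each row of $K_t$ sum to at most $2e^{-d\delta^2/2}\le\eta/M$. The norm of a symmetric matrix is at most its largest absolute row sum, so

$$\|\mathrm{Id}+W-B_0\|\le\eta .$$

The absolute row sums of $W$ are at most $M$.

**Step 4: sparsification.** Summing over unordered pairs, let

$$Q=\sum_{\{x,y\}}|W_{xy}|\,\big(e_x+\operatorname{sgn}(W_{xy})e_y\big)\big(e_x+\operatorname{sgn}(W_{xy})e_y\big)^\top .$$

The off-diagonal part of $Q$ is $W$, and $\|Q\|\le2M$. Sparsify with $D=\lceil100M^2/\eta^2\rceil\le101M^2/\eta^2$. The resulting $Q'$ uses at most $Dn$ pairs and satisfies $0\preceq Q'-Q\preceq\eta\,\mathrm{Id}$.

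The diagonal part of $Q'-Q$ satisfies the same two inequalities. So the off-diagonal part $W'$ of $Q'$ has $\|W'-W\|\le\eta$, and

$$(1+2\eta)\,\mathrm{Id}+W'\succeq B_0\succeq\frac\lambda n\mathbf 1\mathbf 1^\top . \tag{6}$$

**Step 5: the graph.** The support graph of $W'$ has at most $Dn$ edges. Hence at most $\eta n$ of its vertices have degree above $2D/\eta$. Let $S$ be the set of the other vertices, and let $G$ be the subgraph induced on $S$. Its maximum degree is at most $202M^2/\eta^3\le\Delta$.

The unit vectors $x/\sqrt d$ have inner products in $I$ on the edges of $G$. So $G$ has a $(k,\varepsilon)$-embedding of dimension $d+1$.

By (6), the restriction of $\mathrm{Id}+W'/(1+2\eta)$ to $S$ is feasible in (2). Its largest eigenvalue is at least

$$\frac{\lambda|S|}{(1+2\eta)n}\ge\frac{1-\eta}{1+2\eta}\,\lambda .\qquad∎$$

*Proof of Corollary 1.* Theorem 1 gives $\Theta\le\Phi_I(\sqrt{\Delta/a})\le a^{-1/2}\Phi_I(\sqrt\Delta)$.

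If $\sqrt\Delta\ge41$, apply Theorem 2 with $\eta=1/2$ and $M=\sqrt\Delta/41$. This gives $\Theta\ge\Phi_I(M)/4\ge\Phi_I(\sqrt\Delta)/164$. Otherwise, the choice $p=1$ shows that $\Phi_I(\sqrt\Delta)\le42$, while $\Theta\ge1$. ∎

## Appendix C: Proofs for the staircase

*Proof of Theorem 3.* Put $s=k-1>1$ and $z_0=-1/s$. The hypotheses imply $\varepsilon\to0$. For large $\Delta$, the interval $I$ is therefore centered at $z_0$ and has length $|I|=2k\varepsilon/s$. Also $a\to1/s$.

**The limit.** If $p\in\mathcal P$ has a zero of order at least $m$ at $z_0$, then $\|p\|_I=O_p(\varepsilon^m)$. Theorem 1 gives $\limsup\Theta\le p(1)$, so $\limsup\Theta\le L_m(k)$.

For the reverse inequality, fix $\eta\in(0,1)$ and put $M=(\eta^3\Delta/202)^{1/2}$. Since $\eta$ is arbitrary, Theorem 2 reduces the claim to $\liminf\Phi_I(M)\ge L_m(k)$.

Suppose $\Phi_I(M)\to L<\infty$ along a subsequence. Choose $p_\Delta\in\mathcal P$ with $p_\Delta(1)+M\|p_\Delta\|_I\to L$. Then $\|p_\Delta\|_I=O(1/M)=o(\varepsilon^{m-1})$, and in particular $p_\Delta(z_0)\to0$.

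For $1\le l<m$, take the $l$-th finite difference of $p_\Delta$ at equally spaced points spanning $I$. The mean value theorem gives $\xi\in I$ with

$$|p_\Delta^{(l)}(\xi)|\le(2l/|I|)^l\,\|p_\Delta\|_I\to0 .$$

These points $\xi$ tend to $z_0\in\mathbb D$. A limit $p$ from Lemma 1 therefore has a zero of order at least $m$ at $z_0$. Thus $L\ge p(1)\ge L_m(k)$.

**General bounds.** The polynomial $(1+sz)^m$ shows that $L_m(k)\le k^m$.

Let $p$ be any series in the definition of $L_m(k)$. Since $|p|\le p(1)$ on $\mathbb D$, the Schwarz lemma gives

$$|p(z)|\le p(1)\Big|\frac{z-z_0}{1-z_0z}\Big|^m .$$

At $z=0$, this says $p(1)\ge s^m$.

**The case $m\le s$.** For $f$ analytic near $z_0$, define

$$\Lambda(f)=\sum_{l<m}\frac{f^{(l)}(z_0)}{l!}(1-z_0)^l .$$

For small $w$, summing a finite geometric series gives

$$\Lambda\Big(\frac1{1-wz}\Big)=\frac1{1-w}\bigg[1-\Big(\frac{w(1-z_0)}{1-wz_0}\Big)^m\bigg].$$

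Comparing coefficients of $w^j$, we find

$$1-\Lambda(z^j)=(1-z_0)^m\sum_{i=0}^{j-m}\binom{m-1+i}{i}z_0^i ,$$

where the sum is empty for $j<m$. The terms alternate in sign, starting with $1$. The ratio of consecutive absolute values is $\frac{m+i}{(i+1)s}\le\frac ms\le1$. So the sum is nonnegative, and $\Lambda(z^j)\le1$ for all $j\ge0$.

With $p$ as above, the function $f(z)=(p(z)-1)/z$ agrees with $-1/z$ to order $m$ at $z_0$. Hence

$$p(1)-1=\sum_{j\ge1}c_j\ge\sum_{j\ge1}c_j\Lambda(z^{j-1})=\Lambda(f)=\Lambda(-1/z)=s\sum_{l<m}k^l=k^m-1 .$$

We may apply $\Lambda$ termwise because $|z_0|<1$. Thus $L_m(k)=k^m$.

**The case $m>s$.** For small $\tau>0$, consider

$$p(z)=(1+sz)^m\Big(1+\tau\Big(z^2-\frac msz\Big)\Big).$$

Its constant term is $1$, and its coefficients up to degree $m$ are positive. The coefficient of $z^{m+1}$ is $0$, and that of $z^{m+2}$ is $\tau s^m$. So $p\in\mathcal P$, and $p(1)=k^m(1+\tau(1-m/s))<k^m$. ∎

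## Appendix D: Proofs for the harmonic measure exponent

The lower bound on $\Phi_I$ is the classical two-constants inequality. For the upper bound, we take a function that nearly attains this inequality and make its coefficients positive at a small cost.

Lemmas 2–4 hold for all $0<a<b\le1$. The positive constants $c,C$ may change from line to line. They depend only on $a$ and $b$, as do implied constants without subscripts.

On $\Omega=\mathbb C\setminus(-\infty,-a]$, take the branch of $\sqrt R$ that is positive on $(-a,\infty)$. Define

$$U(z)=A\int_{-a}^z\frac{d\zeta}{\sqrt{R(\zeta)}},\qquad u=\operatorname{Re}U,$$

where $A>0$ is chosen so that $U(1)=1$. Then $U(0)=1-\omega>0$, and $U'>0$ on $[0,1]$.

**Lemma 2.**

1. *The function $u$ extends continuously to $\overline{\mathbb D}\setminus\{-1\}$ and is harmonic in $\mathbb D\setminus I$. It equals $0$ on $I\setminus\{-1\}$ and $1$ on $\partial\mathbb D\setminus\{-1\}$, and $0\le u\le1$ on $\mathbb D$.*
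2. *For $0<r<1$ and $|\theta|\le\pi$, we have $u(r)-u(re^{i\theta})\ge c\,r(1-r)\theta^2$.*
3. *There is $N_0>0$ such that for every $N\in N_0\mathbb N$, the function $F_N=\cosh(NU)$ extends analytically to $\mathbb D$. It satisfies $|F_N|\le\cosh(Nu)$ there.*

*Proof.* **Boundary values.** The singularities of $U'$ on $(-1,-a]$ are of inverse square root type. So $U$ has continuous boundary values on this interval from above, and the values from below are their conjugates.

On $(-b,-a)$ we have $R<0$, so the boundary values on $I\cap\mathbb D$ are purely imaginary. If $b<1$, then $R>0$ on $[-1,-b)$, so the upper boundary values there have a constant imaginary part $\nu\ne0$. Thus $u$ extends continuously and vanishes on $I\cap\mathbb D$. Schwarz reflection of $U-i\nu$ shows that $u$ is harmonic across $(-1,-b)$.

Take $N_0=\pi/|\nu|$ if $b<1$, and $N_0=1$ if $b=1$. For $N\in N_0\mathbb N$, the boundary values of $\cosh(NU)$ on $(-1,-a]$ are real. The values from the two sides therefore agree, and Morera's theorem gives the analytic extension. Since $|\cosh w|\le\cosh(\operatorname{Re}w)$, part 3 follows.

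**Angular monotonicity.** For $t\in\{a,b\}$, put

$$g_t(z)=\frac{(z+t)(1+tz)}{z}=1+t^2+t\Big(z+\frac1z\Big).$$

Let $z=re^{i\theta}$ with $0<r<1$ and $0<\theta<\pi$. Then $\operatorname{Im}g_t=-t(1/r-r)\sin\theta<0$. With principal square roots,

$$zU'(z)=\frac{A}{\sqrt{g_a(z)}\sqrt{g_b(z)}}. \tag{7}$$

Indeed, both sides have the same square and are positive on $(0,1)$. Hence $\arg(zU')\in(0,\pi)$, and $\partial_\theta u=-\operatorname{Im}(zU')<0$.

On the unit circle minus $\{-1\}$, we have $g_t=|1+tz|^2>0$. So $\partial_\theta u=0$ there, and $u=u(1)=1$.

By monotonicity and symmetry, $u(-r)\le u(re^{i\theta})\le u(r)\le1$. The value $u(-r)$ is positive for $r<a$ and zero for $a\le r\le b$. For $r>b$, both $g_t(-r)$ are positive, so (7) shows that $u(-r)$ increases with $r$. Hence $u\ge0$, which completes part 1.

**The quantitative bound.** Let $0<\theta\le\pi/2$. Then $\operatorname{Re}g_t>0$ and $|g_t|\le4/r$. So both angles $-\arg g_t$ lie in $(0,\pi/2)$ and have sine at least $a(1-r)\sin\theta/4$. The same holds for their average, which is $\arg(zU')$. Since $|zU'|\ge Ar/4$,

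$$-\partial_\theta u\ge\frac{Aa}{16}\,r(1-r)\sin\theta .$$

Integrating this, and using monotonicity for $\theta>\pi/2$, proves part 2. ∎

**Lemma 3.** *There is an integer $q=q(a,b)\ge2$ such that for all sufficiently large $N\in N_0\mathbb N$, every Taylor coefficient of*

$$P(z)=\frac{F_N(z)}{(1-z)^q}$$

*at the origin is positive.*

*Proof.* We choose $q$ at the end. The constants $c,C$ do not depend on $q$ or $N$.

On a fixed neighborhood of $[0,1]$ in $\Omega$, we have $\operatorname{Re}U\ge(1-\omega)/2$. There, the function $\phi_N=\log\big((1+e^{-2NU})/2\big)$ is analytic and tends uniformly to $-\log2$.

Choose $\theta_0\in(0,1]$ so that this neighborhood contains the closed sector $\{re^{i\theta}:0\le r\le1,\ |\theta|\le\theta_0\}$. On the sector, each derivative of $U$ is bounded, and each derivative of $\phi_N$ of positive order tends uniformly to $0$. At its points with $|z|<1$,

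$$\log P=NU+\phi_N-q\log(1-z). \tag{8}$$

Clearly $P(0)>0$. Fix $j\ge1$. The function

$$\frac{rP'(r)}{P(r)}=NrU'(r)+r\phi_N'(r)+\frac{qr}{1-r} \tag{9}$$

is continuous, vanishes at $r=0$, and tends to infinity as $r\to1$. Choose $r\in(0,1)$ at which it equals $j$. Define

$$\Psi(\theta)=\frac{P(re^{i\theta})}{P(r)}e^{-ij\theta},\qquad V=Nr(1-r)+\frac{qr}{(1-r)^2},\qquad H=Nr+\frac{qr}{(1-r)^3}.$$

By Cauchy's formula, the $j$-th coefficient has the sign of $\int_{-\pi}^\pi\operatorname{Re}\Psi\,d\theta$.

**A global estimate.** For $Y\ge1$ and $0\le y\le Y$, convexity of $\log\cosh$ gives

$$\log\cosh(Y-y)\le(1-y/Y)\log\cosh Y\le\log\cosh Y-y\log\cosh1 .$$

Apply this with $Y=Nu(r)\ge N(1-\omega)$ and $y=N(u(r)-u(re^{i\theta}))$. By Lemma 2,

$$|F_N(re^{i\theta})|\le F_N(r)\,e^{-cNr(1-r)\theta^2}.$$

We also have

$$\frac{|1-re^{i\theta}|^2}{(1-r)^2}=1+\frac{4r\sin^2(\theta/2)}{(1-r)^2}.$$

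Using $e^x\ge1+x$ and $(1+x)^{q/2}\ge1+qx/2$ for $x\ge0$, we conclude that

$$|\Psi(\theta)|\le\frac1{1+cV\theta^2}\qquad(|\theta|\le\pi). \tag{10}$$

**A local estimate.** For $|\theta|\le\theta_0$, define $\psi=\log\Psi$ using (8). Then $\psi(0)=0$, and $\psi'(0)=0$ by the choice of $r$.

Write $\mathcal D=z\,\frac d{dz}$. The number $\psi''(0)=-\mathcal D^2\log P(r)$ is real. The function $\mathcal D^2U$ vanishes at $0$. It also vanishes at $1$, because (7) expresses $\mathcal DU$ near $1$ as an analytic function of $z+1/z$. Hence $|\mathcal D^2U(r)|\le Cr(1-r)$. The other two terms of (8) contribute $O(r)$ and $qr/(1-r)^2$. So $|\psi''(0)|\le CV$.

At points of the sector with $|z|=r$, both $\mathcal D^3U$ and $\mathcal D^3\phi_N$ are $O(r)$, and

$$|\mathcal D^3\log(1-z)|=\frac{|z(1+z)|}{|1-z|^3}\le\frac{2r}{(1-r)^3}.$$

Thus $|\psi'''|\le CH$. Taylor's theorem gives, for $|\theta|\le\theta_0$,

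$$|\psi(\theta)|\le C(V\theta^2+H|\theta|^3),\qquad|\operatorname{Im}\psi(\theta)|\le CH|\theta|^3. \tag{11}$$

**A criterion for positivity.** Put $\sigma=V^{1/2}H^{-1/3}$. Fix $c_1\in(0,\theta_0]$ such that $Cc_1^3\le1$ for the constant in (11), and put $\theta_1=c_1H^{-1/3}$.

Suppose $\sigma\ge1/c_1$. Since $H\ge V$, we have $H^{1/6}\ge\sigma\ge1$. Therefore $V^{-1/2}\le\theta_1\le\theta_0$.

By (11), $\operatorname{Re}\Psi\ge0$ for $|\theta|\le\theta_1$, and $\operatorname{Re}\Psi\ge c$ for $|\theta|\le V^{-1/2}$. Bounding the remaining range by (10), we obtain

$$\int_{-\pi}^\pi\operatorname{Re}\Psi\,d\theta\ge\frac c{\sqrt V}-\frac C{V\theta_1}=\frac1{\sqrt V}\Big(c-\frac C{c_1\sigma}\Big).$$

So there is $\sigma_0=\sigma_0(a,b)$ such that the $j$-th coefficient is positive whenever $\sigma\ge\sigma_0$.

**The case $r\ge1/2$.** A weighted geometric mean of two positive numbers is at most their sum. Hence

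$$2V\ge\big(N(1-r)\big)^{2/3}\Big(\frac q{(1-r)^2}\Big)^{1/3}=N^{2/3}q^{1/3}.$$

Also $2V\ge q/(1-r)^2$. These two bounds give $V^{3/2}\ge c\sqrt q\,H$, that is, $\sigma^3\ge c\sqrt q$. We now fix $q$ large enough that this implies $\sigma\ge\sigma_0$.

**The case $r<1/2$.** By (9) and the definitions, each of $j$, $V$ and $H$ is comparable to $(N+q)r$. So $\sigma^3\ge c\sqrt j$. Thus $\sigma\ge\sigma_0$ unless $j\le j_0$, for some $j_0=j_0(a,b)$.

**The remaining coefficients.** Let $1\le j\le j_0$. By (8), the linear coefficient of $\log P$ is $NU'(0)+O_q(1)$, and its coefficients of degree at most $j_0$ are $O_q(N)$. The $j$-th coefficient of $P/P(0)$ is therefore

$$\frac{(NU'(0))^j}{j!}+O_q(N^{j-1}).$$

This is positive for all large $N$. ∎

**Lemma 4.** *For all $M>0$, we have $\Phi_I(M)\ge M^\omega$. For all sufficiently large $M$, we have $\Phi_I(M)\le CM^\omega(\log M)^{2q}$.*

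*Proof.* Let $p\in\mathcal P$. It is analytic and not identically zero, so $\|p\|_I>0$. By Lemma 2, the function

$$\log|p|-u\log p(1)-(1-u)\log\|p\|_I$$

is subharmonic and bounded above on $\mathbb D\setminus I$. Its upper limit is at most $0$ at every boundary point except possibly $-1$. The extended maximum principle, evaluated at $0$, gives $1\le p(1)^{1-\omega}\|p\|_I^\omega$. Hence

$$p(1)+M\|p\|_I\ge p(1)^{1-\omega}\big(M\|p\|_I\big)^\omega\ge M^\omega .$$

For the upper bound, choose $N\in N_0\mathbb N$ with $\log M\le N\le\log M+N_0$. Put $\rho=1-N^{-2}$ and $p(z)=P(\rho z)/P(0)$. By Lemma 3, $p\in\mathcal P$. We have

$$P(0)\ge\tfrac12e^{N(1-\omega)},\qquad P(\rho)\le e^NN^{2q}.$$

Let $t\in I$. Either $\rho t\in I$, in which case $u(\rho t)=0$, or $\rho t\in(-a,-\rho a]$. In the second case,

$$u(\rho t)\le U(-\rho a)\le C\sqrt{1-\rho}=C/N .$$

Since $|1-\rho t|\ge1$, Lemma 2 gives $|P(\rho t)|\le C$ in both cases. Therefore

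$$p(1)+M\|p\|_I\le2e^{N\omega}N^{2q}+CMe^{-N(1-\omega)}\le CM^\omega(\log M)^{2q}.\qquad∎$$

*Proof of Theorem 4.* The two inequalities follow from Corollary 1 and Lemma 4 with $M=\sqrt\Delta$. Bounded values of $\Delta$ are covered by enlarging $C$.

Now let $\gamma<\omega/2$. By (4), $\omega$ is continuous in $(a,b)$. So there is a closed interval $I'\subset(-b,-a)$ whose harmonic measure $\omega'$ exceeds $2\gamma$.

Put $M=\sqrt\Delta/41$. Apply Lemma 4 and Step 1 of the proof of Theorem 2 to $I'$. They give a finite set $T\subset I'$ with $\Phi_T(M)\ge M^{\omega'}/2$. Run Steps 2–5 for the interval $I$, with this $T$ and $\eta=1/2$. For large $\Delta$, the resulting graph has $\vartheta(\overline G)\ge M^{\omega'}/8\ge\Delta^\gamma$.

The distance $\delta$ in Step 3 is bounded below independently of $\Delta$. Hence $d=O(\log\Delta)$, and the graph has at most $2^d=\Delta^{O(1)}$ vertices. Here the implied constants also depend on $\gamma$. ∎

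*Proof of Corollary 2.* Take $k=2$ and $\varepsilon=\frac{\kappa-2}{2(\kappa-1)}$. Then $a=1/(\kappa-1)$ and $b=1$. By Proposition 1, the graphs with a $(2,\varepsilon)$-embedding are exactly the vector $\kappa$-colorable graphs.

Put $x=\frac{1-a}{1+a}=1-\frac2\kappa$. For $-a<t\le1$, differentiation gives

$$-\frac d{dt}\arcsin\Big(x\,\frac{1-t}{1+t}\Big)=\frac{1-a}{(1+t)\sqrt{(t+a)(1+at)}}=\frac{1-a}{\sqrt{R(t)}}.$$

At $t=-a$, $0$ and $1$, the arcsine equals $\pi/2$, $\arcsin x$ and $0$, respectively. So (4) gives $\omega=\frac2\pi\arcsin(1-\frac2\kappa)$, and the claim follows from Theorem 4. ∎
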